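# Online Convex Optimization and Integral Quadratic Constraints: A short proof of the regret bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jakob and Iannelli bound the dynamic regret of a first-order online algorithm by the squared path length, the gradient variation and the function variation, provided that a linear matrix inequality (LMI) is feasible. We give a short, self-contained proof. Their statement, with a misprint in its filter corrected, is settled by a single test vector, because the LMI has no solution when only variational multipliers are present. We therefore also prove the bound for the LMI that includes pointwise multipliers, which they suggest for implementation. That proof evaluates one elementary inequality at three pairs of points. Like the original lemmas, it needs the gradients to vanish at the minimizers, and an example shows that the stated coefficients can fail otherwise. For projected methods with a strictly feasible LMI, we recover the order of the bound under active constraints too.

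## I. INTRODUCTION

In Online Convex Optimization (OCO), a learner commits to a decision before it sees the loss, and dynamic regret compares these decisions with a moving benchmark [3]. For smooth and strongly convex losses, path length bounds are known for gradient descent [4]. Multi-step methods also admit bounds in the squared path length and in the function variation [5], [6]. Each of these analyses is tied to one algorithm.

For a fixed objective, Integral Quadratic Constraints (IQCs) reduce the analysis of a whole class of algorithms to an LMI [7]. Jakob and Iannelli carry this method over to OCO [1]. Their main result, [1, Thm. 5], requires neither bounded gradients nor a bounded feasible set. Its proof imports a variational IQC (vIQC) from the parameter-varying theory of [2]. A second vIQC, for the normal cone, is obtained from the first in the limit $m\to0$, $L\to\infty$.

This paper proves the theorem without either step. The LMI as stated contains only vIQCs, and a short computation shows that it is never feasible. The theorem is thus true, but it acquires content only when pointwise IQCs are added, as suggested in [1, App. B]. For this larger LMI, one comparison of two parabolas handles all gradient terms, and the normal cone terms are nonnegative by definition. The same comparison removes the gradient variation from the bound for unconstrained problems.

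The storage function that we telescope comes from the off-by-one IQC of Lessard, Recht and Packard [7, Sec. 3.3]. The idea of charging its drift to the function variation is due to Jakob and Iannelli [1], [2]. We claim no novelty for these ingredients. Our comparison is with the argument presented in [1], and we have not compared line by line with the proof in [2].

Section II fixes the setting and Section III writes out the LMI. The complete proof consists of Lemma 1 and Section IV-A. Section V treats active constraints, and Section VI concludes. The Appendix matches our formulas with those of [1].

**Notation.** We write $\mathrm{vec}$ for vertical stacking, $1_n$ for the all-ones vector, and $\|v\|_P^2=v^\top Pv$ for $P\succeq0$. Superscripts select blocks in $\mathbb R^d$, and a superscript $+$ marks the successor of a state.

## II. PROBLEM SETUP

### A. Online Convex Optimization

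Let $\mathcal X\subseteq\mathbb R^d$ be nonempty, closed and convex. The losses $f_t:\mathbb R^d\to\mathbb R$ are $m$-strongly convex and $L$-smooth, with $0<m\le L$, and we set $K=L-m$. Let $x_t^\star$ minimize $f_t$ over $\mathcal X$. The dynamic regret and the squared path length are

$$
\mathcal R_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^\star)\big),\qquad \mathcal S_T=\sum_{t=1}^T\|x_t^\star-x_{t+1}^\star\|^2 .
$$

The function and gradient variations are $\mathcal V_T=\sum_{t=2}^T\nu_t$ and $\mathcal G_T=\sum_{t=2}^T\rho_t^2$, where

$$
\nu_t=\sup_{\mathcal X}|f_t-f_{t-1}|,\qquad \rho_t=\sup_{\mathcal X}\|\nabla f_t-\nabla f_{t-1}\|. \tag{1}
$$

### B. General First-Order Algorithms

Following [1], an algorithm is a system

$$
\xi_{t+1}=A\xi_t+Bu_t,\qquad y_t=C\xi_t+Du_t \tag{2}
$$

with $p\ge1$ gradient channels and $q\ge0$ normal cone channels:

$$
u_t^i=\nabla f_t(y_t^i)\quad(i\le p),\qquad u_t^j\in\mathcal N_{\mathcal X}(y_t^j)\quad(p<j\le p+q).
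$$

The second relation means that $y_t^j\in\mathcal X$ and $\langle u_t^j,y_t^j-x\rangle\ge0$ for all $x\in\mathcal X$. The first block row of $D$ is zero, and the decision is $x_t=y_t^1$.

As in the proof in [1], gradients are queried in $\mathcal X$. If the queries leave $\mathcal X$, all results below hold with the suprema in (1) taken over a convex set containing both $\mathcal X$ and the queries.

**Assumption 1.** There is a matrix $U$ with $AU=U$ and $CU=1_{p+q}\otimes I_d$.

**Assumption 2.** If $q\ge1$, then $B$ and $D$ annihilate $\mathrm{vec}(1_p\otimes v,\,-1_q\otimes v)$ for every $v\in\mathbb R^d$.

Both assumptions come from [1]. We use the second only in Section V and the Appendix.

## III. IQCS FOR VARYING OPERATORS

### A. Pointwise and variational IQCs

We write the LMI as a quadratic form. Its free variables are an error state $\tilde\xi$, an input $u$, disturbances $\Delta\xi$ and $\Delta\delta=\mathrm{vec}(\Delta\delta^1,\dots,\Delta\delta^p)$, and the filter states introduced below. Put

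$$
\tilde\xi^+=A\tilde\xi+Bu+\Delta\xi,\qquad e=C\tilde\xi+Du,\qquad b=C\Delta\xi .
$$

With $a=\sqrt{mK/2}$, define

$$
E(x,g)=a^2\|x\|^2+\tfrac12\|g-mx\|^2=\tfrac{mL}2\|x\|^2-m\langle x,g\rangle+\tfrac12\|g\|^2. \tag{3}
$$

Each channel has a filter, a pointwise form $\pi$ and a variational form $\sigma$. We suppress the channel index. A gradient channel has the filter state $(\bar e,\bar u,\alpha,\beta)$, with

$$
\begin{aligned}
(\bar e,\bar u,\alpha,\beta)^+&=(e+b,\;u-\Delta\delta,\;u-me,\;ae),\\
\pi&=\langle Le-u,\;u-me\rangle,\\
\sigma&=\langle L(e-\bar e)-(u-\bar u),\;u-me\rangle+\tfrac12\|\alpha\|^2+\|\beta\|^2-E(\bar e,\bar u).
\end{aligned} \tag{4}
$$

A cone channel has the filter state $\bar e$, with

$$
\bar e^+=e+b,\qquad \pi=\langle e,u\rangle,\qquad \sigma=\langle e-\bar e,u\rangle. \tag{5}
$$

Let $\zeta$ collect all filter states, and let $\eta=\mathrm{vec}(\tilde\xi,\zeta)$. The LMI asks for $P\succeq0$ and nonnegative scalars $\lambda_k,\mu_k,\gamma_{\Delta\xi},\gamma_{\Delta\delta}$ such that

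$$
\begin{aligned}
Q:={}&\|\eta^+\|_P^2-\|\eta\|_P^2+\langle e^1,u^1\rangle+\sum_{k=1}^{p+q}\big(\lambda_k\sigma^k+\mu_k\pi^k\big)\\
&-\gamma_{\Delta\xi}\|\Delta\xi\|^2-\gamma_{\Delta\delta}\|\Delta\delta\|^2\;\le\;0
\end{aligned} \tag{6}
$$

for all $(\eta,u,\Delta\xi,\Delta\delta)$. The LMI of [1, Thm. 5] is the case $\mu=0$, $P\succ0$, $\gamma_{\Delta\xi},\gamma_{\Delta\delta}>0$.

### B. One inequality for both IQCs

**Lemma 1.** *Let $f$ be differentiable and $m$-strongly convex, let $\bar f$ be $L$-smooth, and let $f\le\bar f$ on $\mathbb R^d$. For any $x,\bar x,c\in\mathbb R^d$, with $g=\nabla f(x)$ and $\bar g=\nabla\bar f(\bar x)$,*

$$
K\big(f(x)-\bar f(\bar x)\big)\le\big\langle L(x-\bar x)-(g-\bar g),\;g-m(x-c)\big\rangle+E(x-c,g)-E(\bar x-c,\bar g).
$$

*Proof.* Translate so that $c=0$. Subtract $\frac m2\|\cdot\|^2$ from $f$ and $\bar f$ to obtain $\phi\le\bar\phi$, and put $w=g-mx$, $\bar w=\bar g-m\bar x$. By convexity and smoothness, for every $r$,

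$$
\phi(x)+\langle w,\bar x+r-x\rangle\le\bar\phi(\bar x+r)\le\bar\phi(\bar x)+\langle\bar w,r\rangle+\tfrac K2\|r\|^2 .
$$

Take $r=(w-\bar w)/K$ if $K>0$. If $K=0$, the inequality forces $w=\bar w$. In both cases,

$$
\begin{aligned}
K\big(\phi(x)-\bar\phi(\bar x)\big)&\le K\langle w,x-\bar x\rangle-\tfrac12\|w-\bar w\|^2\\
&=\langle L(x-\bar x)-(g-\bar g),w\rangle+\tfrac12\|w\|^2-\tfrac12\|\bar w\|^2 .
\end{aligned}
$$

Add $a^2(\|x\|^2-\|\bar x\|^2)$ to both sides. ∎

For $\bar f=f$, this is the classical interpolation inequality [8], [9], with its usual proof. Only Corollary 3 uses $\bar f\ne f$.

## IV. MAIN RESULTS

### A. The regret bound

As in [1], set $\gamma_1=\gamma_{\Delta\xi}$, $\gamma_2=p\gamma_{\Delta\delta}$ and $\gamma_3=K\sum_{i\le p}\lambda_i$. Let $\eta_1=\mathrm{vec}(\xi_1-Ux_1^\star,0)$.

**Theorem 2.** *Let Assumption 1 and the LMI (6) hold. Suppose that*

*(a) $\mu=0$, or*

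*(b) $\nabla f_t(x_t^\star)=0$ for all $t$.*

*Then, for every $T\ge1$,*

$$
\mathcal R_T\le\|\eta_1\|_P^2+\gamma_1\|U\|^2\mathcal S_T+\gamma_2\mathcal G_T+2\gamma_3\mathcal V_T. \tag{7}
$$

Case (a) contains [1, Thm. 5], for every $\mathcal X$ and wherever the minimizers lie. The conclusion there reads $\mathcal R_T=\mathcal O(\gamma_1\mathcal S_T+\gamma_2\mathcal G_T+\gamma_3\mathcal V_T)$, with the same initial term suppressed.

*Proof in case (a).* We show that (6) cannot hold. Fix a unit vector $v$, let $u^1=v$, and set the other blocks of $u$ to zero. Take

$$
\tilde\xi=\tau Uv,\qquad \Delta\xi=-Bu,\qquad \Delta\delta=0,\qquad \zeta=\zeta^+ .
$$

The last choice is possible because $\zeta^+$ does not depend on $\zeta$. Then $\eta^+=\eta$ and $\langle e^1,u^1\rangle=\tau$. The cone forms vanish, and on each gradient channel (3) gives

$$
\sigma=-L\langle b,u-me\rangle+E(e,u)-E(e+b,u)=-K\langle b,u\rangle-\tfrac{mL}2\|b\|^2 .
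$$

This does not depend on $\tau$. Hence $Q=\tau+\text{const}$, which is positive for large $\tau$. ∎

*Proof in case (b).* We may take $f_{T+1}=f_T$, since this leaves $\mathcal R_T$ unchanged and can only decrease $\mathcal S_T$. Put $f_0=f_1$, $y_0^k=x_1^\star$ and $h_t=f_t-f_t(x_t^\star)$. Start from $\eta_1$ and apply the inputs

$$
u_t,\qquad \Delta\xi_t=U(x_t^\star-x_{t+1}^\star),\qquad \Delta\delta_t^i=\nabla h_t(y_t^i)-\nabla h_{t+1}(y_t^i).
$$

By Assumption 1, $\tilde\xi_t=\xi_t-Ux_t^\star$. On every channel, $e_t=y_t-x_t^\star$ and $\bar e_t=y_{t-1}-x_t^\star$.

On a cone channel, $\pi_t=\langle y_t-x_t^\star,u_t\rangle$ and $\sigma_t=\langle y_t-y_{t-1},u_t\rangle$. Both are nonnegative, because $x_t^\star$ and $y_{t-1}$ lie in $\mathcal X$.

On a gradient channel, define

$$
E_t=E(e_t,u_t),\qquad W_t=Kh_t(y_t)-E_t,\qquad E_0=W_0=0 .
$$

By (4), $\bar u_t=\nabla h_t(y_{t-1})$ and $\frac12\|\alpha_t\|^2+\|\beta_t\|^2=E_{t-1}$. Both $h_t$ and its gradient vanish at $x_t^\star$. Apply Lemma 1 with $f=\bar f=h_t$ and $c=x_t^\star$ to the pairs $(x,\bar x)=(x_t^\star,y_t)$, $(y_t,x_t^\star)$ and $(y_t,y_{t-1})$. This gives, respectively,

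$$
W_t\ge0,\qquad \pi_t\ge W_t,\qquad \sigma_t\ge W_t-W_{t-1}-K(h_t-h_{t-1})(y_{t-1}). \tag{8}
$$

The functions $f_t$ and $f_{t-1}$ differ by at most $\nu_t$ on $\mathcal X$, and so do their minima. Thus $h_t-h_{t-1}\le2\nu_t$ on $\mathcal X$, with $\nu_1=0$. It follows from (8) that $\pi_t\ge0$ and $\sum_{t=1}^T\sigma_t\ge-2K\mathcal V_T$.

Summing (6) over $t$ now yields

$$
\sum_{t=1}^T\langle x_t-x_t^\star,\nabla f_t(x_t)\rangle\le\|\eta_1\|_P^2+\gamma_1\sum_{t=1}^T\|\Delta\xi_t\|^2+\gamma_2\mathcal G_T+2\gamma_3\mathcal V_T .
$$

By convexity, the left side is at least $\mathcal R_T$. ∎

The constant $2K$ improves on the $4K$ of [1, Prop. 3]. In case (b), any further IQC with nonnegative partial sums can be added to $Q$ without changing the proof.

### B. Unconstrained and constrained problems

Without constraints, one of the two disturbances is unnecessary.

**Corollary 3.** *Let $\mathcal X=\mathbb R^d$, let Assumption 1 hold, and suppose only that (6) holds on the subspace $\Delta\delta=0$. Then*

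$$
\mathcal R_T\le\|\eta_1\|_P^2+\gamma_1\|U\|^2\mathcal S_T+2\gamma_3\mathcal V_T .
$$

*Proof.* Repeat the proof of case (b) with $\Delta\delta_t=0$, so that $\bar u_t=\nabla h_{t-1}(y_{t-1})$. For the third pair, use Lemma 1 with $f=h_t$ and $\bar f=h_{t-1}+2\nu_t$. It gives $\sigma_t\ge W_t-W_{t-1}-2K\nu_t$ directly. ∎

The first arXiv version of [1] states a bound of this shape for a different filter.

Condition (b) holds whenever the minimizers are interior points, and it is familiar from the squared path length bounds in [5], [6]. It is also implicit in [1, Lemma 1 and Prop. 3]. Indeed, for $T=1$ and $x_1=x_1^\star$, both statements reduce to $-\|\nabla f_1(x_1^\star)\|^2\ge0$. The next example shows that (6) can be feasible with $\mu\ne0$, and that (b) cannot then be dropped from Theorem 2.

**Example 1.** Let $d=m=L=1$, and consider projected gradient descent, $x_{t+1}=\Pi_{\mathcal X}(x_t-\nabla f_t(x_t))$. This is (2) with $p=q=U=1$, $y_t^1=\xi_t$ and $y_t^2=\xi_{t+1}=\xi_t-u_t^1-u_t^2$. Choose

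$$
P=\mathrm{blkdiag}(2,\varepsilon I),\quad \lambda=0,\quad \mu_1=\mu_2=6,\quad \gamma_{\Delta\xi}=5,\quad \gamma_{\Delta\delta}=3\varepsilon .
$$

Write $w=u^1-\tilde\xi$ and $z=-w-u^2$. Expanding (6) gives

$$
\begin{aligned}
Q={}&-(\tilde\xi-\tfrac12w)^2-2(z+\tfrac32w)^2-2(z-\Delta\xi)^2-\tfrac54w^2-(\Delta\xi)^2\\
&+\varepsilon\big(\|\zeta^+\|^2-\|\zeta\|^2-3(\Delta\delta)^2\big).
\end{aligned}
$$

The first line is negative definite in $(\tilde\xi,w,z,\Delta\xi)$. Moreover, $\|\zeta^+\|^2$ is at most $2(\Delta\delta)^2$ plus a fixed quadratic form in these four variables. So $Q$ is negative definite for all small $\varepsilon>0$.

Now take $\mathcal X=[-1,1]$, $x_1=1$ and $f_t(x)=\frac12x^2-(-1)^t\theta x$, with $\theta=\varepsilon^{-1/2}>1$. Then $x_t^\star=(-1)^t=-x_t$, and

$$
\mathcal R_T=2\theta T,\qquad \gamma_1\mathcal S_T+\gamma_2\mathcal G_T+\gamma_3\mathcal V_T\le32T .
$$

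As $\varepsilon\to0$, the bound (7) fails by an arbitrarily large factor.

## V. EXTENSION TO ACTIVE CONSTRAINTS

Example 1 rules out the coefficients in (7), but the order of the bound can be recovered. Call an algorithm *projected* if there are an integer $N$ and fixed reals $c_{nj}$ with sum one such that

$$
x_t=\sum_{n=1}^N\sum_{j>p}c_{nj}\,y_{t-n}^j\qquad(t>N). \tag{9}
$$

This includes single-step and multi-step projected gradient descent, and momentum methods that average or extrapolate their last projections.

**Proposition 4.** *Let a projected algorithm satisfy Assumptions 1 and 2, and let $Q$ in (6) be negative definite. Then, wherever the minimizers lie,*

$$
\mathcal R_T\le\mathcal R_N+\Gamma\big(\|\eta_1\|^2+\mathcal G_T\big)\qquad(T\ge N),
$$

*where $\Gamma$ depends only on $m$, $L$, the algorithm and the solution of the LMI.*

*Proof.* We write $\lesssim$ for an inequality up to such a constant, and keep the conventions for $f_0$, $f_{T+1}$ and $y_0$. Define

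$$
v_t=\nabla f_t(x_t^\star),\qquad \ell_t(x)=\langle v_t,x-x_t^\star\rangle,\qquad h_t=f_t-f_t(x_t^\star)-\ell_t .
$$

Then $h_t\ge0$ everywhere, and $\ell_t\ge0$ on $\mathcal X$ by optimality. Strong convexity and $\ell_t(x_{t-1}^\star)+\ell_{t-1}(x_t^\star)\ge0$ imply

$$
m\|x_{t-1}^\star-x_t^\star\|^2\le\langle\nabla f_t(x_{t-1}^\star)-v_{t-1},\;x_{t-1}^\star-x_t^\star\rangle .
$$

Consequently,

$$
\|x_t^\star-x_{t-1}^\star\|\le\rho_t/m,\qquad \|v_t-v_{t-1}\|\le(1+L/m)\rho_t. \tag{10}
$$

Repeat the proof of case (b) with the new $h_t$ and the centered inputs $\tilde u_t^i=u_t^i-v_t$ for $i\le p$ and $\tilde u_t^j=u_t^j+v_t$ for $j>p$. By Assumption 2, centering changes neither $\tilde\xi_t$ nor $e_t$. The gradient channels satisfy (8) as before. On a cone channel,

$$
\pi_t\ge\ell_t(y_t)\ge0,\qquad \sigma_t\ge\ell_t(y_t)-\ell_t(y_{t-1}).
$$

This is (8) with $W_t=\ell_t(y_t)$ and with $\ell_t$ in place of $Kh_t$.

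The functions $h_t-h_{t-1}$ and $\ell_t-\ell_{t-1}$ are nonpositive at $x_t^\star$. By (10), their gradients have norm $\lesssim\rho_t$ on $\mathcal X$. Their values at $y_{t-1}$ are therefore $\lesssim\rho_t\|\bar e_t\|\le\rho_t\|\eta_t\|$. Also by (10), the squared disturbances have sum $\lesssim\mathcal G_T$. Summing the strict LMI, and using $\langle e_t^1,\tilde u_t^1\rangle\ge h_t(x_t)$, we get

$$
Z:=\sum_{t=1}^T\big(h_t(x_t)+\|\eta_t\|^2+\|\tilde u_t\|^2\big)\lesssim\|\eta_1\|^2+\mathcal G_T+\sum_{t=1}^T\rho_t\|\eta_t\| .
$$

The last sum is at most $\sqrt{\mathcal G_TZ}$. Hence $Z\lesssim\|\eta_1\|^2+\mathcal G_T$.

The regret in round $t$ is $h_t(x_t)+\ell_t(x_t)$, so it remains to bound $\ell_t(x_t)$ for $t>N$. By (9), it is a fixed linear combination of the numbers $\ell_t(y_{t-n}^j)$, which satisfy

$$
0\le\ell_t(y_{t-n}^j)\le\langle u_{t-n}^j+v_t,\;y_{t-n}^j-x_t^\star\rangle .
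$$

The two factors differ from $\tilde u_{t-n}^j$ and $e_{t-n}^j$ by $v_t-v_{t-n}$ and $x_{t-n}^\star-x_t^\star$. By (10), each factor has norm

$$
\lesssim\|\eta_{t-n}\|+\|\tilde u_{t-n}\|+\rho_{t-n+1}+\dots+\rho_t .
$$

Thus $\sum_{t=N+1}^T\ell_t(x_t)\lesssim Z+\mathcal G_T$, which completes the proof. ∎

## VI. CONCLUSION

The main theorem of [1] follows from one test vector, and its version with pointwise multipliers follows from three instances of the interpolation inequality. Under active constraints the coefficients of that version can fail, although a strict LMI still bounds the regret of projected methods. We leave open whether strictness can be removed from Proposition 4. That question concerns $\mu\ne0$, so it lies outside the statement of [1, Thm. 5].

## APPENDIX

### A. On the correspondence with the original LMI

Multiplying the matrix in [1, Thm. 5] on both sides by $\mathrm{vec}(\eta,u,\Delta\xi,\Delta\delta)$ gives $Q$ with $\mu=0$. In the notation of [1], the form $\sigma$ in (4) is $\psi^\top M_2\psi$. The other forms are $\frac12\psi^\top M_1\psi$ for the respective filters. The factor $\frac12$ is absorbed by multipliers that do not occur in (7).

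The displayed augmented plant in [1] omits the term $Du$ from the filter input $e=C\tilde\xi+Du$. We keep it, as the error dynamics there require. The test vector of case (a) works either way.

### B. On the misprint in the filter

We read the filter $\Psi_f$ of [1, Prop. 3] with its third and fifth output rows exchanged. The printed order gives $\|\alpha\|^2+\frac12\|\beta\|^2$ in (4) instead of $\frac12\|\alpha\|^2+\|\beta\|^2$, and with it that proposition is false. To see this, take $d=1$, $L>m$, $f_t(x)=mx^2/2$ and $x_t=1$. Then $\mathcal V_T=0$, while the printed forms sum to $-(T-1)a^2/2$. After the exchange, $\sigma$ reduces for a fixed objective to the off-by-one form of [7].

For $q\ge1$, the LMI with $\mu=0$ is infeasible with the printed order as well. Take a unit vector $v$, $u=\mathrm{vec}(1_p\otimes v,-1_q\otimes v)$, $\tilde\xi=\tau Uv$, zero disturbances and $\zeta=\zeta^+$. By Assumptions 1 and 2, the printed form equals

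$$
\tau+\tfrac12\big((1-m\tau)^2-a^2\tau^2\big)\sum_{i\le p}\lambda_i ,
$$

which is positive for small $\tau>0$. We make no claim about the misprinted filter when $q=0$.
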